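\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}
\title{Finite-Rank Coordinates for Tensor Neural Networks\\ and Their Nonexistence for Five Nuclei}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether a change of coordinates can give the Coulomb eigenvalue problem coefficients of finite tensor rank, as the quadrature scheme for tensor neural networks requires. We allow any smooth change of variables on an arbitrarily small box, together with any positive factor in the trial function. For five or more nuclei in general position and any number of electrons, we prove that no such coordinates exist. The bound is sharp: for one electron, they exist on some box if and only if there are at most four nuclei. The proof turns finite-rank coordinates into a dominant map from a product of algebraic curves, which is then excluded by the Hodge structure of a Calabi--Yau threefold attached to the nuclei. Some explicit examples are also given.

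\vskip0.3cm {\bf Keywords.} Tensor neural network, numerical integration, Coulomb potential, tensor rank, change of coordinates, product of curves.
\vskip0.2cm {\bf AMS subject classifications.} 65N25, 65D32, 15A69, 81V55, 14D07
\end{abstract}

\section{Introduction}

The electronic Schr\"odinger equation is one of the main sources of high-dimensional eigenvalue problems. Its variational solution requires integrals in $3N$ variables, where $N$ is the number of electrons. These integrals become tractable when the trial function and the operator are both short sums of products of functions of one variable \cite{BM}. The tensor neural network (TNN) of Wang, Jin and Xie \cite{WJX} is a trial function of this type. They show that its Rayleigh quotient splits into one-dimensional integrals, which Gauss quadrature evaluates at polynomial cost, provided that the domain is a box and the coefficients have finite rank.

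The Coulomb potential violates this assumption. For the helium atom, it is pointed out in \cite[Section 5.4]{WJX} that $1/r_{12}$ has infinite rank in both Cartesian and spherical coordinates. The computation there passes to a third coordinate system and still has to truncate a Legendre series. Later work replaces the kernel by a sum of Gaussians \cite{Zhou,Wu}. Either way, the operator is changed before any quadrature takes place.

Rank depends on the coordinates, however, and a good choice sometimes removes the difficulty. Prolate spheroidal coordinates do so for one electron and two nuclei. Perimetric coordinates do so for helium \cite{CJ,Pekeris}, and four-body analogues have been proposed \cite{Frolov}. For the kinetic energy alone, exact sums of products are available in large families of curvilinear coordinates \cite{GI}. The classical negative results concern complete separation of variables in orthogonal coordinates \cite{Eisenhart}. That is a much stronger requirement than finite rank. For example, every polynomial potential has finite rank, while few are separable. To our knowledge, no result excludes finite-rank coefficients in all coordinate systems at once.

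This paper aims to decide whether suitable coordinates always exist. We show that they do not. With five or more nuclei in general position, the coefficients have infinite rank in every smooth coordinate system, on every box, and after every positive factor of Jastrow type has been taken out of the trial function. The coordinates are not assumed to be orthogonal, algebraic or analytic, and they may mix different electrons. We also show that five is the exact threshold for one electron. The existence results are local, and their purpose is to show that the obstruction cannot start earlier.

The proof connects tensor rank with a question of Grothendieck, who asked whether every algebraic variety is dominated by a product of curves. Serre found a counterexample, and Deligne \cite{Deligne} and Schoen \cite{Schoen} developed an obstruction from Hodge theory; see also \cite{Voisin}. We use their obstruction, together with the idea of recovering a point from differential invariants, as in Cartan's equivalence method \cite{Olver}. Varieties of distances to fixed points are known from Diophantine problems \cite{BU,Shaffaf}. In particular, Bremner and Ulas \cite{BU} report that the variety of a tetrahedron with rational vertices is unirational. Our nuclei are not rational, so we treat four nuclei by a separate argument based on a construction of Segre \cite{Segre}. The new steps are the passage from finite-rank coefficients to a product of curves and the verification of the obstruction for five nuclei.

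The rest of the paper has five sections. In Section \ref{S2}, we define finite-rank coordinates and derive an algebraic condition for their existence. Section \ref{S3} shows that this condition fails for five or more nuclei. The constructions for small systems are given in Section \ref{S4}. Section \ref{S5} contains examples, and the last section lists the conclusions and some open cases.

\section{Finite-rank coordinates}\label{S2}
\subsection{The Coulomb problem in general coordinates}

In this section, we state the question precisely and translate it into algebraic geometry. Consider $M\ge1$ nuclei at $R_1,\dots,R_M\in\R^3$ with charges $Z_k>0$, and $N\ge1$ electrons. Set $d=3N$ and
\begin{equation}\label{V}
H=-\frac12\Delta+V,\qquad
V(x)=-\sum_{i=1}^N\sum_{k=1}^M\frac{Z_k}{|x_i-R_k|}+\sum_{i<j}\frac1{|x_i-x_j|}.
\end{equation}
The nuclei are \emph{in general position} if their $3M$ coordinates are algebraically independent over $\Q$. This holds for almost every geometry. It implies that their mutual distances are distinct and that any four or fewer of them are affinely independent.

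Let $Y=Y_1\times\cdots\times Y_d$ be a product of open intervals. A function on $Y$ has \emph{finite rank} if it can be written as
\begin{equation}\label{rank}
\sum_{j=1}^p\prod_{a=1}^d\phi_{a,j}(y_a)
\end{equation}
with finite $p$ and smooth complex-valued factors. A TNN has this form, with factors given by subnetworks. For a smooth real function, the notion is unchanged if we use real factors or locally square integrable factors. It is also unchanged if we use the Tucker or tensor train format. We denote by $\K(Y)$ the set of quotients of two finite-rank functions with nowhere vanishing denominator. This algebra is closed under differentiation and under division by its nowhere vanishing elements.

Let $\Phi$ be a smooth diffeomorphism from $Y$ onto an open subset of $\R^d$ which contains no collision. Let $g=D\Phi^TD\Phi$, with inverse $(g^{ab})$ and Laplace--Beltrami operator $\Delta_g$. Take a smooth weight $\omega>0$ and a trial function $u$ with $u\circ\Phi=\omega\Psi$, where $\Psi\in C_c^\infty(Y)$. Integration by parts gives
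\begin{equation}\label{forms}
\int u^2\,dx=\int_Y m\Psi^2\,dy,\qquad
\int\Big(\frac12|\nabla u|^2+Vu^2\Big)dx=\int_Y\big(\nabla\Psi^TA\nabla\Psi+c\Psi^2\big)\,dy,
\end{equation}
where
\begin{equation}\label{coef}
m=\omega^2\sqrt{\det g},\qquad A=\frac m2\,g^{-1},\qquad c=m\Big(V\circ\Phi-\frac{\Delta_g\omega}{2\omega}\Big).
\end{equation}
We say that $\Phi$ gives \emph{finite-rank coordinates} if, for some weight $\omega$, the functions $m$, $A_{ab}$ and $c$ all have finite rank. This is the assumption on the coefficients in \cite[Theorem 3]{WJX}. Allowing terms $\Psi\partial_a\Psi$ with finite-rank coefficients would add nothing, since they can be absorbed into $c$. The first lemma removes the weight from the problem.

\begin{lemma}\label{Lweight}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The map $\Phi$ gives finite-rank coordinates.
\item[(ii)] For some weight $\omega$, the functions $m$, $A_{ab}$ and $c$ belong to $\K(Y)$.
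\item[(iii)] The functions $g_{ab}$ and $V\circ\Phi$ belong to $\K(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). Since $g^{-1}=2A/m$, the entries of $g$ and the coefficients of $\Delta_g$ belong to $\K(Y)$. So do the components of
$\nabla\log\omega=\frac12\nabla\log m-\frac14\nabla\log\det g$. Hence
\[
\frac{\Delta_g\omega}{\omega}=\Delta_g\log\omega+\sum_{a,b}g^{ab}\,\partial_a\log\omega\,\partial_b\log\omega\in\K(Y),
\]
and (iii) follows from (\ref{coef}).

Assume (iii). For $\omega_0=(\det g)^{-1/4}$, the same calculation shows that the coefficients are $1$, $g^{-1}/2$ and a function $c_0\in\K(Y)$. Let $D$ be the squared modulus of a common denominator of $c_0$ and all $g^{ab}$. Then $D>0$, and $D$, $Dc_0$, $Dg^{ab}$ have finite rank. The weight $\omega=D^2\omega_0$ gives
\[
m=D^4,\qquad A=\frac12D^4g^{-1},\qquad c=D^4c_0-D^2\sum_{a,b}\partial_a\big(Dg^{ab}\partial_bD\big).
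\]
All of these have finite rank, which proves (i).
\end{proof}

\subsection{Reduction to a product of curves}

Write $q(x)=x\cdot x$ for $x\in\C^3$, without complex conjugation. Let $\X$ be the set of points $z=(x,(r_{ik}),(s_{ij}))$ with $x\in\C^d$ and
\[
r_{ik}^2=q(x_i-R_k)\ne0,\qquad s_{ij}^2=q(x_i-x_j)\neq0,
\]
where $s_{ij}=s_{ji}$ and $i\ne j$. The polynomials on the right are irreducible, and no two are proportional. Thus $\X$ is a smooth irreducible affine variety. It is an unramified cover of an open subset of $\C^d$, whose Galois group consists of all sign changes of the distances. Each $z\in\X$ determines a holomorphic branch $V_z$ of (\ref{V}) near $x$. The derivatives $D^jV(z)$ of this branch at $x$ are regular functions of $z$.

The symmetric group $S_N$ acts freely on $\X$ by relabelling the electrons. The next lemma says that the potential has no other symmetry, even over $\C$.

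\begin{lemma}\label{Lsym}
Assume that $M\ge4$ and that the nuclei are in general position. Let $z,z'\in\X$ lie over $x,x'$. Let $L$ be an affine map of $\C^d$ whose linear part preserves $\sum_iq(x_i)$. If $Lx=x'$ and $V_{z'}\circ L=V_z$ near $x$, then $z'\in S_Nz$.
\end{lemma}
\begin{proof}
The conjugates of $V_z$ over the field of rational functions are obtained by all sign changes. The average of their squares is
\[
W=\sum_{i,k}\frac{Z_k^2}{q(x_i-R_k)}+\sum_{i<j}\frac1{q(x_i-x_j)}.
\]
The same is true of $V_{z'}$, so $W\circ L=W$. Hence $L$ permutes the quadrics on which $W$ has poles. It also permutes their singular loci, which are the affine subspaces $\{x_i=R_k\}$ and $\{x_i=x_j\}$.

For fixed $i$, the $M$ subspaces $\{x_i=R_k\}$ are parallel, while $\{x_i=x_j\}$ is parallel to no other member of the list. So there is a permutation $\pi$ such that the linear part of $L$ maps $\{x_i=0\}$ onto $\{x_{\pi(i)}=0\}$. Consequently the $\pi(i)$-th block of $L$ is an affine function $L_i$ of $x_i$ alone. Each $L_i$ is an isometry of $(\C^3,q)$ which permutes the nuclei. Since their mutual distances are distinct, it fixes each of them. Since they span $\C^3$ affinely, it is the identity.

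Thus $L$ is a relabelling of the electrons. After this relabelling, $z$ and $z'$ lie over the same point and define the same branch. The reciprocal distances are linearly independent, so all signs agree.
\end{proof}

An irreducible variety of dimension $d$ is \emph{dominated by a product of curves} if it receives a dominant rational map from a product of $d$ smooth irreducible projective curves.

\begin{theorem}\label{Tcurves}
Assume that $M\ge4$ and that the nuclei are in general position. If finite-rank coordinates exist on some box, then $\X/S_N$ is dominated by a product of curves.
\end{theorem}
\begin{proof}
Let $h=(h_1,\dots,h_\nu)$ be generators of the ring of $S_N$-invariant regular functions on $\X$. They embed $\X/S_N$ as a closed subvariety of $\C^\nu$. Since the action is free, $h$ is an immersion of $\X$. Let $z(y)\in\X$ be the point over $\Phi(y)$ with positive distances.

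First, we express $h$ through derivatives of the potential. For $z\in\X$ and $E\in GL_d(\C)$, define
\[
\J_n(z,E)=\Big(E^TE,\ \big(D^jV(z)[E\,\cdot,\dots,E\,\cdot]\big)_{0\le j\le n}\Big).
\]
The conditions $\J_n(z,E)=\J_n(z',E')$ define a decreasing sequence of Zariski closed subsets of $(\X\times GL_d)^2$. This sequence is constant from some $n$ on, and we fix such an $n$. Equality of $\J_n$ then implies equality of all derivatives. So the map $L\xi=x'+E'E^{-1}(\xi-x)$ satisfies the assumptions of Lemma \ref{Lsym}, and $h(z)=h(z')$.

It follows that the closure of the image of $(\J_n,h)$ projects generically one-to-one onto the closure of the image of $\J_n$. In characteristic zero such a map is birational. Hence there are polynomials $P_\mu$ and $Q$ with
\begin{equation}\label{recover}
h_\mu(z)=\frac{P_\mu(\J_n(z,E))}{Q(\J_n(z,E))},\qquad Q\circ\J_n\not\equiv0.
\end{equation}

Second, we show that $h(z(y))$ has components in $\K$ on a smaller box. The entries of $\J_n(z(y),D\Phi(y))$ are the $g_{ab}$ and the components of the covariant derivatives of $V\circ\Phi$ with respect to $g$. They belong to $\K(Y)$ by Lemma \ref{Lweight}, because the Christoffel symbols do. By linearity, the same holds with $D\Phi(y)T$ in place of $D\Phi(y)$, for any constant $T\in GL_d(\C)$. As $y$ and $T$ vary, these pairs fill $z(Y)\times GL_d(\C)$. This set is Zariski dense, since a holomorphic function vanishing on a real open set vanishes identically. We can therefore fix $T$ and shrink $Y$ so that the denominator in (\ref{recover}) never vanishes. Collecting all the one-dimensional factors that occur, we obtain
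\begin{equation}\label{factor}
h(z(y))=\Theta\big(u_1(y_1),\dots,u_d(y_d)\big).
\end{equation}
Here the maps $u_a:Y_a\to\C^{n_a}$ are smooth, and $\Theta$ is a rational map which is regular at all these points.

Finally, we replace each $u_a$ by an algebraic curve. Among the Zariski closures of the images of open subintervals of $Y_a$, choose a minimal one, $U_a$, and shrink $Y_a$ accordingly. Then every open subinterval has dense image in $U_a$. The variety $U_a$ is irreducible, because one of finitely many closed sets covering an interval must contain a subinterval. By (\ref{factor}) and density, $\Theta$ maps $U_1\times\cdots\times U_d$ rationally into $\X/S_N$.

Choose $y$ such that every $u_a(y_a)$ is a smooth point of $U_a$. The $d$ partial derivatives of $h(z(y))$ are linearly independent over $\C$. In particular, $u_a'(y_a)$ is a nonzero tangent vector of $U_a$. Cutting $U_a$ by a transversal affine subspace that contains this vector, we find an irreducible algebraic curve $C_a\subset U_a$ which is smooth at $u_a(y_a)$ and tangent to $u_a'(y_a)$. The restriction of $\Theta$ to $C_1\times\cdots\times C_d$ has rank $d$ at the chosen point, so it is dominant. Passing to smooth projective models of the curves completes the proof.
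\end{proof}

\section{Nonexistence for five or more nuclei}\label{S3}
\subsection{The threefold of distances}

In this section, we show that the conclusion of Theorem \ref{Tcurves} is false when $M\ge5$. We begin with the distances from one point to $M=4$ or $M=5$ centres, and we let the centres $R=(R_1,\dots,R_M)$ be complex.

On $\C^5=\C\times\C^3\times\C$, introduce the bilinear form
\[
\ip{(\xi_0,\hat\xi,\xi_4)}{(\eta_0,\hat\eta,\eta_4)}=\xi_0\eta_4+\xi_4\eta_0-2\hat\xi\cdot\hat\eta .
\]
The vectors $v(x)=(1,x,q(x))$ and $v_0=(0,0,1)$ are null, and
\[
\ip{v(x)}{v(x')}=q(x-x'),\qquad \ip{v_0}{v(x)}=1.
\]
Put $v_k=v(R_k)$. For $S\subset\{0,\dots,M\}$, let $G_S$ be the Gram matrix of the vectors $v_k$ with $k\in S$. We call $R$ \emph{regular} if $\det G_S\neq0$ whenever $2\le|S|\le5$. Define
\[
X_R=\big\{[r_0:\cdots:r_M]\in\PP^M\ \big|\ r_k^2=\ip{v_k}{\xi}\text{ for all $k$, for some null vector }\xi\big\}.
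\]
On the chart $r_0=1$, this says that $r_k^2=q(x-R_k)$ for some $x\in\C^3$. With $C=G_{\{0,\dots,4\}}^{-1}$, the threefold $X_R$ is given by the quartic
\begin{equation}\label{quartic}
\sum_{k,l=0}^4C_{kl}\,r_k^2r_l^2=0
\end{equation}
and, when $M=5$, by the further equation $r_5^2=\sum_{k\le4}\kappa_kr_k^2$, where $v_5=\sum_{k\le4}\kappa_kv_k$. It is a finite cover of the quadric of null lines, and it is irreducible for the same reason as $\X$.

\begin{lemma}\label{Lnodes}
If $R$ is regular, the singular points of $X_R$ are ordinary double points lying over $[v_0],\dots,[v_M]$. For $M=5$, there is a holomorphic arc $R(t)$, regular for small $t\ne0$, along which these double points persist and exactly two further singular points appear at $t=0$. The new points are exchanged by $r_5\mapsto-r_5$. Near each of them, the family has the form $w_1^2+\cdots+w_4^2=\tau(t)$ with $\tau(0)=0$ and $\tau'(0)\ne0$.
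\end{lemma}
\begin{proof}
Consider a point of $X_R$ over $[\xi]$, and let $S=\{k\mid r_k=0\}$. Any five of the $v_k$ are independent, so $|S|\le4$. Locally, $X_R$ is obtained from the quadric by adjoining square roots of the functions $\ip{v_k}{\xi}$ with $k\in S$. It is smooth unless the differentials of these functions on the quadric are dependent. Dependence means that $\sum_{k\in S}c_kv_k\in\C\xi$ for some $c\ne0$, and this implies $G_Sc=0$. For regular $R$, we must then have $S=\{k\}$ and $[\xi]=[v_k]$. There $\ip{v_k}{\xi}$ has a nondegenerate critical point on the quadric, as the formula $q(x-R_k)$ shows; the case $k=0$ follows by applying an isometry of $\C^5$. This gives an ordinary double point.

For the arc, take
\[
R_1=(0,0,0),\qquad R_2=(1,0,0),\qquad R_3=(2,1,\mathrm i+t).
\]
At $t=0$ the squared distances are $1,4,1$. So all principal minors of orders $2$ and $3$ of $G_{\{0,1,2,3\}}$ are nonzero, and $v_0,\dots,v_3$ are independent. A direct calculation gives
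\begin{equation}\label{det}
\det G_{\{0,1,2,3\}}=-4(2\mathrm it+t^2).
\end{equation}

We choose $R_4$ and then $R_5$ so that all other minors of orders $2$ to $5$ are nonzero at $t=0$. To see that this is possible, let $S$ index between one and four of the vectors already chosen. They are independent, and $G_S$ has corank at most one. Adjoining a null vector $v$ gives the Gram determinant $-b^T\operatorname{adj}(G_S)\,b$, where $b=(\ip{v_k}{v})_{k\in S}$. This is a nonzero quadratic form in $v$ of rank at most four, so it cannot vanish on the whole null cone. A generic choice therefore works.

By the first paragraph, new singular points at $t=0$ can only have $S=\{0,1,2,3\}$. All $\kappa_k$ are nonzero, so the candidates are the two points $[0:0:0:0:1:\pm\sqrt{\kappa_4}]$. Near them we set $r_4=1$ and eliminate $r_5$. Then (\ref{quartic}) reads
\[
C_{44}(t)+2\sum_{k=0}^3C_{k4}(t)\,r_k^2+\mathcal O(|r|^4)=0.
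\]
By Cramer's rule and (\ref{det}), $C_{44}$ has a simple zero at $t=0$. Hence $(C_{k4}(0))_{k\le3}$ is a nonzero vector in the kernel of $G_{\{0,1,2,3\}}$. None of its entries vanishes, because the principal minors of order $3$ are nonzero. The Morse lemma with a parameter gives the stated form.
\end{proof}

In particular, the regular configurations form a nonempty Zariski open set defined over $\Q$. So nuclei in general position are regular. We write $\widetilde X_R$ for the blow-up of the double points. These smooth projective threefolds form a family over the regular configurations.

\subsection{The obstruction}

From now until the end of this section, $X_R$ is formed from five centres. It is a complete intersection of degrees $2$ and $4$ in $\PP^5$, so the Poincar\'e residue of its equations is a nowhere vanishing holomorphic $3$-form $\Omega_R$ on the smooth locus. This form extends holomorphically to $\widetilde X_R$ and depends holomorphically on $R$. It changes sign under $r_5\mapsto-r_5$.

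We use the Mumford--Tate group $\operatorname{MT}(\mathcal H)$ of a rational Hodge structure $\mathcal H$, through three standard facts \cite{Deligne,Andre}.
\begin{enumerate}
\item[(a)] Every morphism of Hodge structures between tensor products of direct summands of $\mathcal H$ commutes with $\operatorname{MT}(\mathcal H)$.
\item[(b)] The group $\operatorname{MT}(\mathcal H\oplus\mathcal H')$ acts on each summand and maps onto $\operatorname{MT}(\mathcal H)$.
\item[(c)] For a smooth projective family over a smooth connected complex variety, the Mumford--Tate group of $H^3$ of the fibre contains a subgroup of finite index in the monodromy group, for all fibres outside a meagre set \cite[Proposition 7.5]{Deligne}.
\end{enumerate}

\begin{lemma}\label{Lmono}
There is a point $R^*\in\C^{15}$ with algebraically independent coordinates, and an element $\Lambda$ of the Lie algebra of $\operatorname{MT}(H^3(\widetilde X_{R^*},\Q))$, such that
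\begin{equation}\label{nonzero}
\int_{\widetilde X_{R^*}}\Lambda[\Omega_{R^*}]\cup[\Omega_{R^*}]\ne0.
\end{equation}
\end{lemma}
\begin{proof}
Take the arc of Lemma \ref{Lnodes} and blow up the persistent double points. The total space is then smooth, and the central fibre has exactly two ordinary double points. Let $\delta_1,\delta_2$ be the disjoint vanishing spheres in a nearby fibre. By the Picard--Lefschetz formula, the monodromy around $t=0$ is $1+\Lambda$, where
\[
\Lambda\alpha=\pm\sum_{j=1}^2\Big(\int_{\delta_j}\alpha\Big)\delta_j^\vee .
\]
Here $\delta_j^\vee$ is the Poincar\'e dual, and the sign is the same for both terms. The intersection form is alternating and the spheres are disjoint, so $\Lambda^2=0$.

Near the first point we have $\Omega=f(w,t)\,dw_1\cdots dw_4/d(\sum w_j^2)$ with $f(0,0)\ne0$. Integration over the sphere gives
\[
\int_{\delta_1}\Omega=\big(\pm\pi^2f(0,0)+o(1)\big)\,\tau(t)\ne0
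\]
for small $t\neq0$. The involution $r_5\mapsto-r_5$ shows that the period over $\delta_2$ has the same square. Therefore
\[
\int\Lambda[\Omega]\cup[\Omega]=\pm2\Big(\int_{\delta_1}\Omega\Big)^2\ne0.
\]

Fix such a $t$ and transport $\Lambda$ over a small ball in $\C^{15}$ around $R(t)$. By continuity, the integral is nonzero on this ball. By Baire's theorem, the ball contains a point $R^*$ which has algebraically independent coordinates and to which (c) applies. For some $n\ge1$, the Mumford--Tate group at $R^*$ contains $(1+\Lambda)^{nj}=1+nj\Lambda$ for all integers $j$. Being Zariski closed, it contains the whole group $\{1+s\Lambda\}$, so its Lie algebra contains $\Lambda$.
\end{proof}

The next lemma is the obstruction of Deligne and Schoen, in the form needed for several electrons.

\begin{lemma}\label{Lobs}
Let $X$ be a smooth projective threefold such that $X^N/S_N$ is dominated by a product of curves. Then $\int_X\Lambda[\Omega]\cup[\Omega]=0$ for every holomorphic $3$-form $\Omega$ and every $\Lambda$ in the Lie algebra of $\operatorname{MT}(H^3(X,\Q))$.
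\end{lemma}
\begin{proof}
Let $P$ be the product of curves. Over a dense open subset of $X^N/S_N$, form the fibre product of $P$ and $X^N$, and take a component dominating both. Resolving its closure, we obtain a smooth projective variety $B$ with surjective, generically finite morphisms $f:B\to P$ and $\pi:B\to X^N$. Define a morphism of Hodge structures by
\[
\gamma:H^3(X,\Q)\to H^3(P,\Q),\qquad \gamma(\alpha)=f_*\pi^*\sum_{i=1}^N\operatorname{pr}_i^*\alpha .
\]
If $\Omega\ne0$, then $\sum_i\operatorname{pr}_i^*\Omega$ is a nonzero $S_N$-invariant form. It descends to the quotient on a dense open set, so its pull-back to $B$ equals $f^*\eta$ for a nonzero rational form $\eta$ on $P$. On holomorphic forms $f_*$ is the trace. Hence $\eta$ is holomorphic and $\gamma[\Omega]=(\deg f)[\eta]\ne0$. Thus $\gamma$ is injective on $H^{3,0}(X)$ and, by conjugation, on $H^{0,3}(X)$.

By (b), we can lift $\Lambda$ to an element $(\Lambda,\Lambda_1,\Lambda_3)$ of the Lie algebra of the Mumford--Tate group of $H^3(X)\oplus H^1(P)\oplus H^3(P)$. Applying (a) to $\gamma$ and to the cup product gives $\gamma\Lambda=\Lambda_3\gamma$ and
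\[
\Lambda_3(\eta_1\cup\eta_2\cup\eta_3)=\Lambda_1\eta_1\cup\eta_2\cup\eta_3+\eta_1\cup\Lambda_1\eta_2\cup\eta_3+\eta_1\cup\eta_2\cup\Lambda_1\eta_3 .
\]
By the K\"unneth formula, $H^{3,0}(P)$ is spanned by products of three holomorphic $1$-forms. For such a product, each term on the right retains two holomorphic factors. So $\gamma\Lambda[\Omega]=\Lambda_3\gamma[\Omega]$ has no component of type $(0,3)$, and the same is then true of $\Lambda[\Omega]$. This is the only component which pairs with $[\Omega]$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Tmain}
Assume that there are $M\ge5$ nuclei in general position, with arbitrary positive charges, and $N\ge1$ electrons. Then finite-rank coordinates do not exist on any box.
\end{theorem}
\begin{proof}
Suppose that they exist. By Theorem \ref{Tcurves}, $\X/S_N$ is dominated by a product of curves. Let $R$ consist of the first five nuclei. The map
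\[
z\mapsto\big([1:r_{i1}:\cdots:r_{i5}]\big)_{i=1}^N
\]
from $\X$ to $X_R^N$ is dominant and commutes with $S_N$. So $X_R^N/S_N$ is also dominated by a product of curves.

The coordinates of $R$ are algebraically independent, as are those of the point $R^*$ in Lemma \ref{Lmono}. Hence some automorphism of the field $\C$ takes $R$ to $R^*$. Apply it to the equations of the curves and of the dominant map. We find that $X_{R^*}^N/S_N$ is dominated by a product of curves, and so is the birational variety $\widetilde X_{R^*}^N/S_N$. Lemma \ref{Lobs} now contradicts (\ref{nonzero}).
\end{proof}

\begin{remark}
Since the box is arbitrary, piecewise smooth coordinates and domain decomposition do not avoid Theorem \ref{Tmain}. By Lemma \ref{Lweight}, even quotients of finite-rank functions are impossible as coefficients. Moreover, an $L^2$ limit of functions of rank at most $p$ has Tucker ranks at most $p$, and hence finite rank. So for every fixed $\Phi$ and $\omega$, the rank needed to approximate (\ref{coef}) in $L^2$ on a compact subbox tends to infinity as the tolerance tends to zero.
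\end{remark}

\section{Existence for at most four nuclei}\label{S4}

In this section, we show that the number five cannot be lowered for one electron. By Lemma \ref{Lweight}, it is enough to construct a map $\Phi$ such that its components and all distances in (\ref{V}) belong to $\K(Y)$.

\subsection{Systems of at most four particles}

The first construction uses the classical fact that a point with prescribed differences of distances to three centres moves on a conic.

\begin{theorem}\label{Tfour}
Assume that $M+N\le4$ and that the nuclei are in general position. Then there are finite-rank coordinates on some box, given by a rational map $\Phi$.
\end{theorem}
\begin{proof}
Let $P_1,P_2,P_3\in\R^3$ be non-collinear, and let $n=(P_2-P_1)\times(P_3-P_1)$. For a unit vector $e$ and $s\in\R$, put $\mu_k=|P_k|^2-(e\cdot P_k)^2$. Define $w\in\R^3$ by the linear equations
\[
2w\cdot(P_k-P_1)=\mu_k-\mu_1\quad(k=2,3),\qquad w\cdot n=s,
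\]
and set
\begin{equation}\label{conic}
t=\frac{2w\cdot P_1-|w|^2-\mu_1}{2e\cdot w},\qquad x=w+te .
\end{equation}
Expanding the squares gives
\[
|x-P_k|^2-(t-e\cdot P_k)^2=|w|^2+2t\,e\cdot w-2w\cdot P_k+\mu_k=0,\qquad k=1,2,3.
\]
Parametrize $e$ by stereographic projection. Then $x$ and, up to sign, its three distances are rational functions of three variables and of the $P_k$.

The image of this map contains an open set. Indeed, let $x$ be close to the circumcentre of the triangle, and put $r_k=|x-P_k|$. There is a unit vector $e$ close to $n/|n|$ with $e\cdot(P_k-P_1)=r_1-r_k$ for $k=2,3$. Take $t=r_1+e\cdot P_1$ and $w=x-te$. All the equations above hold, and $e\cdot w=e\cdot(x-P_1)-r_1\ne0$. By Sard's theorem, the map is a local diffeomorphism somewhere.

Now add the electrons one at a time. Each has at most three predecessors among the nuclei and the earlier electrons. Use these as the $P_k$, adding fixed auxiliary points if there are fewer than three. They are non-collinear after the earlier variables have been restricted to a suitable small box. The resulting map $\Phi$ is rational, and its Jacobian matrix is block triangular and invertible on some box. On a smaller box all distances are nonzero rational functions, as required.
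\end{proof}

\subsection{One electron and four nuclei}

Four distances in $\R^3$ are no longer independent. For $s\in\R^4$, let $(x(s),\sigma(s))$ be the solution of the linear system
\[
\sigma-2x\cdot R_k+|R_k|^2=s_k,\qquad k=1,\dots,4.
\]
Write $r^2=(r_1^2,\dots,r_4^2)$ and $F(r)=|x(r^2)|^2-\sigma(r^2)$. The quartic hypersurface $F=0$ is the chart $r_0=1$ of $X_R$. Its real points are the vectors $(\pm|x-R_k|)_{k=1}^4$ with $x\in\R^3$.

Following Segre \cite{Segre}, we use lines with triple contact. Expand
\[
F(r+tv)=\sum_{j=0}^4t^jF_j(r,v),\qquad \nabla F(r+tv)=\sum_{j=0}^3t^jh_j(r,v).
\]
For an open subset $U$ of the real hypersurface, define
\[
\A=\big\{(r,[v])\in U\times\PP^3(\R)\ \big|\ F_1=F_2=0\big\},\qquad \rho(r,[v])=r-\frac{F_3}{F_4}\,v .
\]
Thus $\rho$ is the fourth point in which the line meets the hypersurface.

\begin{lemma}\label{Lsegre}
There is a nonempty open set $U$ of smooth points on which $F_2$, restricted to the tangent space, has signature $(2,1)$. The set $\A$ is then an analytic circle bundle over $U$. On a dense open subset of $\A$, the map $\rho$ is a submersion to the hypersurface, and the kernel of $d\rho$ projects onto a line in $T_rU$.
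\end{lemma}
\begin{proof}
Let $\beta_k$ be the barycentric coordinates of $x$ with respect to the nuclei. Put $r_k=|x-R_k|$ and $n_k=(x-R_k)/r_k$. Differentiating the linear system gives $\partial F/\partial r_k=-2\beta_kr_k$. Differentiating $F(r(x))=0$ twice in a direction $\xi$ then gives
\[
F_2(r,dr(\xi))=\sum_{k=1}^4\beta_k\big(|\xi|^2-(n_k\cdot\xi)^2\big).
\]
Let $n$ be a unit vector parallel to $R_2-R_1$, and take $x=\frac12(R_1+R_2)+\varepsilon(R_3-R_1)$. For small $\varepsilon$ the form is positive on $n^\perp$. Its value at $n$ is $\varepsilon(1-(n_3\cdot n)^2)+\mathcal O(\varepsilon^2)$, which is negative for small $\varepsilon<0$. This gives $U$, and the fibres of $\A$ are smooth real conics.

The form $F_4$ is the squared length of the linear part of $x(s)$ at $s=v^2$. It vanishes only if $v_1^2=\cdots=v_4^2$, so $F_4\ne0$ on a dense open subset of $\A$. By nondegeneracy, $h_0$ and $h_1$ are independent on $\A$. The tangent vectors of $\A$ are therefore the pairs $(\dot r,\dot v)$, with $\dot v$ taken modulo $v$, which satisfy the three independent equations
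\begin{equation}\label{tangent}
h_0\cdot\dot r=0,\qquad h_1\cdot\dot r+h_0\cdot\dot v=0,\qquad h_2\cdot\dot r+h_1\cdot\dot v=0.
\end{equation}
Note that $h_j\cdot v=(j+1)F_{j+1}$. At a point where $F_3=0$, the vector $(v,0)$ is tangent, and the derivative of $F_3$ along it is $4F_4$. Hence $F_3F_4\ne0$ on a dense open subset.

At a point of this subset, $t_1=-F_3/F_4$ is a simple root of $F(r+tv)$. So the tangent space at $\rho$ is identified with $\R^4/\R v$, and $d\rho$ becomes $\dot r+t_1\dot v$ modulo $v$. Since $h_2\cdot v\ne0$, the third equation of (\ref{tangent}) can always be satisfied by adding a multiple of $v$ to $\dot r$. This changes neither the other two equations nor $d\rho$.

Taking $\dot r\in\R v$, we obtain every class in $h_0^\perp/\R v$. Taking $\dot r\in h_0^\perp$ with $h_1\cdot\dot r\ne0$, we obtain a class outside this plane, since $h_0\cdot(\dot r+t_1\dot v)=-t_1h_1\cdot\dot r$. Thus $d\rho$ is onto and its kernel is a line. A vector in the kernel with $\dot r=0$ has $\dot v\in\R v$, so it is zero. This proves the last statement.
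\end{proof}

We need three further published results.
\begin{enumerate}
\item[(d)] A Fano variety with log terminal singularities is rationally connected \cite{Zhang}.
\item[(e)] Let $X$ be a smooth projective real variety which is rationally connected over $\C$. Every real point of $X$ is the image of a real point under a real morphism $\varphi:\PP^1\to X$ with $\varphi^*T_X$ ample \cite[Theorem 1.4]{Kollar}.
\item[(f)] A ternary quadratic form over $\R(\theta)$ which is indefinite for all but finitely many real $\theta$ has a nontrivial zero over $\R(\theta)$ \cite{Witt}.
\end{enumerate}

\begin{theorem}\label{Tsharp}
For one electron and $M$ nuclei in general position, finite-rank coordinates exist on some box if and only if $M\le4$.
\end{theorem}
\begin{proof}
By Theorems \ref{Tmain} and \ref{Tfour}, only existence for $M=4$ remains. The idea is to sweep out the hypersurface by a one-parameter family of rational surfaces. The dependence on that parameter need not be rational, because (\ref{rank}) allows arbitrary smooth functions of one variable.

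By Lemma \ref{Lnodes}, $X_R$ is a quartic threefold with only ordinary double points. So $\widetilde X_R$ is rationally connected by (d). By (e), there is a real morphism $\varphi$ with $\varphi(0)\in U$ and ample pulled-back tangent bundle. Ampleness gives $H^1(\PP^1,\varphi^*T(-2))=0$. Hence the space of morphisms is smooth at $\varphi$, and the map taking a morphism to its value and first derivative at $0$ is a submersion there.

After a small real perturbation of $\varphi$, we may assume that $r=\varphi(0)$ lies under a point of the dense open subset in Lemma \ref{Lsegre}. We may also assume that $\varphi'(0)$ is not on the corresponding line $\ell\subset T_rU$. Choose a real analytic semialgebraic family $\varphi_b$ of morphisms, with $\varphi_0=\varphi$, such that $\ell$, $\varphi'(0)$ and $\partial_b\varphi_b(0)|_{b=0}$ span $T_rU$. For small $|b|$ and $|s|$, the points $\varphi_b(s)$ form a surface $\Sigma\subset U$ transversal to $\ell$. The restriction of $\rho$ to the circle bundle $\A|_\Sigma$ therefore has rank three at one point. Since $\A|_\Sigma$ is a connected analytic manifold, $\rho$ is defined and has rank three on a dense open subset of it.

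Substitute $s=\delta\theta/(1+\theta^2)$ with a small $\delta>0$. For each small $b$, the equations $F_1=F_2=0$ at $r=\varphi_b(s)$ define a conic over $\R(\theta)$. It is smooth and has real points for every real $\theta$. By (f) it has a rational point, and hence a rational parametrization. So there is a real polynomial vector $v_b(\theta,\zeta)$ such that
\[
F_1(\varphi_b(s),v_b)=F_2(\varphi_b(s),v_b)=0,\qquad v_b\wedge\partial_\zeta v_b\not\equiv0.
\]
For a given degree bound, these are semialgebraic conditions on $b$ and the coefficients of $v_b$. Some degree bound works for uncountably many $b$, and hence on an interval. By semialgebraic selection \cite{BCR}, the coefficients can be chosen analytic in $b$ on a smaller interval.

The map $(b,\theta,\zeta)\mapsto(\varphi_b(s),[v_b])$ is a local diffeomorphism to $\A|_\Sigma$ on some box. Composing it with $\rho$ and shrinking the box, we obtain an immersion $y\mapsto r(y)$ into $\{F=0\}$. Its components are rational in $(\theta,\zeta)$ with coefficients analytic in $b$, so they belong to $\K(Y)$. Only finitely many real points of the hypersurface have a zero coordinate, and we shrink $Y$ to avoid them. Then $\Phi(y)=x(r(y)^2)$ is a local diffeomorphism with components in $\K(Y)$, and $|\Phi-R_k|=\pm r_k\in\K(Y)$. After a last shrinking of $Y$, Lemma \ref{Lweight} applies.
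\end{proof}

\section{Examples}\label{S5}

In this section, we give three examples, all of which can be checked by hand. The first returns to the computation in \cite{WJX}. The other two concern the assumption of general position.

\subsection{The helium atom}

For the ground state of helium, the classical perimetric coordinates \cite{CJ,Pekeris} are
\[
r_1=y_2+y_3,\qquad r_2=y_1+y_3,\qquad r_{12}=y_1+y_2,\qquad y\in(0,\infty)^3.
\]
Up to a constant, the volume element is $m=r_1r_2r_{12}$, and
$mV=r_1r_2-2r_{12}(r_1+r_2)$. By the law of cosines, the kinetic coefficients are polynomials as well. So the Legendre truncation in \cite[Section 5.4]{WJX} can be avoided altogether. Theorem \ref{Tmain} shows that this remedy does not extend to general molecules.

\subsection{Five nuclei in a square-planar arrangement}

Consider one electron and nuclei at $0$, $(\pm1,0,0)$ and $(0,\pm1,0)$. Denote the distances to them by $r$, $r_\pm$ and $s_\pm$. Then $r_+^2+r_-^2=s_+^2+s_-^2=2(r^2+1)$, so we can define angles $\alpha,\beta$ by
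\[
r_++\mathrm ir_-=\sqrt2\,(r+\mathrm i)e^{\mathrm i\alpha},\qquad
s_++\mathrm is_-=\sqrt2\,(r+\mathrm i)e^{\mathrm i\beta}.
\]
All five distances have rank at most two in $(r,\alpha,\beta)$. Off the plane of the nuclei, $(r,r_+,s_+)$ are local coordinates, and their inverse metric is rational by the law of cosines. Their Jacobian with respect to $(r,\alpha,\beta)$ is $r_-s_-\ne0$. By Lemma \ref{Lweight}, $(r,\alpha,\beta)$ are finite-rank coordinates near every point off the plane. Hence some assumption on the geometry is necessary in Theorem \ref{Tmain}.

\subsection{An explicit geometry without finite-rank coordinates}

Take any $M\ge5$ points with rational coordinates, for example those of the previous subsection. Let $p_j$ be the $j$-th prime and let $\varepsilon\ne0$ be rational. Add $\varepsilon e^{\sqrt{p_j}}$ to the $j$-th coordinate for $j=1,\dots,3M$. By the Lindemann--Weierstrass theorem, the new nuclei are in general position. So Theorem \ref{Tmain} applies for every number of electrons, however small $\varepsilon$ is.

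\section{Conclusions}

In this paper, we studied whether the finite-rank assumption of TNN quadrature can be met for Coulomb problems by choosing the coordinates and a weight. For nuclei in general position, the results are as follows.
\begin{enumerate}
\item With five or more nuclei, the assumption cannot be met, even locally. A method based on finite-rank coefficients must approximate the operator, as the Legendre and Gaussian expansions do.
\item It can be met locally for systems of at most four particles, and for one electron with four nuclei. The threshold for one electron is therefore exact.
\end{enumerate}

The following questions are not settled here.
\begin{enumerate}
\item The cases $M\le4$, $N\ge2$, $M+N\ge5$ remain open. They include all atoms from beryllium on. Our obstruction moves the nuclei, so it gives no information about an atom.
\item The coordinates of Section \ref{S4} are local. Their use in computation would require a construction on the whole domain, including the collisions.
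\item Theorem \ref{Tmain} gives no rate at which the rank must grow with the accuracy.
\end{enumerate}

\end{document}
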